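# Screening of eigenvalue repulsion by the kinetic term on fuzzy spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective action that the kinetic term of a scalar field induces on its eigenvalues is studied on the fuzzy sphere and on fuzzy $CP^d$, for the Laplacian and its powers with exponent in $(0,1)$. The large-$N$ limit is taken first, along any subsequence for which it exists. The action is shown to screen the Vandermonde repulsion. Around each semicircle of the massive free theory, the terms quadratic in the higher free cumulants are obtained to all orders in the second moment. The large-eigenvalue asymptotics, including the constant term, are found for every distribution of finite variance. When the massless propagator is integrable, the repulsion is cancelled exactly on an infinite-dimensional family of distributions, which is determined. For the Laplacian on the sphere the cancellation is never exact, and the exponential rate of the remainder, minimized over small changes of shape, is identified.

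## 1 Introduction and conclusions

A real scalar field on the fuzzy sphere [1] is a hermitian matrix whose potential energy depends only on its eigenvalues. The kinetic term also involves the eigenvectors. Integrating them out adds an effective action to the usual Vandermonde repulsion. The lack of a formula for this angular integral is the main obstacle to solving the theory at large $N$.

Two kinds of information are available. The small-eigenvalue expansion was started in [2] and carried to eighth order in [3]. Nonperturbatively, the free field has a semicircular spectrum [4,5], and Polychronakos [6] used this to find the action on semicircles of variance $t$. It is $\frac12N^2F(t)$, where $F(t)=\ln[t/(1-e^{-t})]$ for the standard kinetic term. The second-moment approximation based on $F$ was extended to $CP^d$ in [7] and remains in use [8]. Higher moments were included in [9], with their large-moment behavior put in by hand.

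Our starting point is a remark in [6]. For softer kinetic terms, $F$ equals $\ln t$ plus a constant beyond a critical variance. It then balances the Vandermonde term, so the radius of the semicircle costs no action. This was regarded there as a breakdown of the method. We ask instead whether the radius is the only such direction: *how much of the Vandermonde repulsion does the kinetic term cancel?*

The answer has four parts. They apply to kinetic operators $\Delta^{\alpha/2}$ on fuzzy $CP^d$ with $0<\alpha\le2$, and to distributions of finite variance.

1. Near a semicircle of the massive free theory, the repulsion in the $n$-th mode is divided by an explicit number $Z_n(t)>1$ (Theorem 1). This extends the result of [6] by one order and reproduces the coefficients found in [3].
2. When any fixed distribution is dilated, the repulsion between distinct values is cancelled completely in the limit (Theorem 2). For two equal sharp wells, the second-moment approximation is asymptotically too large by a factor of two.
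3. If $\alpha<2d$, the cancellation is exact precisely on the spectra of a massless free field plus a commuting background (Theorem 3). This includes the Laplacian on $CP^d$ for $d\ge2$. In particular, the transition in $F$ is real.
4. For the Laplacian on the sphere a positive remainder survives. Allowing arbitrarily small changes of shape, its exponent is the largest semicircular variance that can be extracted from the distribution by alternating free deconvolution and convex decomposition (Theorem 4).

The limit $N\to\infty$ is always taken first. We do not prove that the action converges along the full sequence for every distribution; the theorems hold for every subsequential limit. Nor do we find a closed form for general distributions at intermediate scales.

Several ingredients are borrowed. Lemma 1 is a version of the string-mode picture of [10]. The balance between a Vandermonde factor and a one-loop determinant is familiar from reduced models [11]. On semicircles, the transition is that of the spherical model [12]. The numbers $Z_n$ govern spectral fluctuations of band matrices [13], for which a large deviation upper bound was proved in [14].

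Section 2 sets up the model, derives the expansion around the semicircle and compares it with perturbation theory. Section 3 treats large eigenvalues, exact cancellation and the nonperturbative remainder.

## 2 The effective action near the semicircle

### 2.1 The fuzzy action

Fuzzy $CP^d$ is the matrix algebra on the $L$-th symmetric power of $\mathbb C^{d+1}$, whose dimension we call $N$. Take a trace-orthonormal basis of the hermitian $(d+1)\times(d+1)$ matrices, and let $\hat x_a$ be their Lie algebra representatives divided by $L+d$. Put
$$\Delta M=\tfrac12\sum_a[\hat x_a,[\hat x_a,M]],\qquad K=\Delta^{\alpha/2},\qquad 0<\alpha\le2,\qquad\gamma=\frac{\alpha}{2d}.$$
The eigenvalues of $\Delta$ are $\ell(\ell+d)/(L+d)^2$ for $0\le\ell\le L$, so $0\le K\le1$. The standard kinetic term on the sphere is the only case with $\gamma=1$.

On hermitian matrices we use $\langle A,B\rangle=N^{-1}\mathrm{Tr}AB$, its norm $\|\cdot\|$, and the operator norm $\|\cdot\|_\infty$. The effective action, divided by $N^2$ and in the scaling of [6], is
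$$s_N(\Lambda)=-\frac1{N^2}\ln\int dU\,e^{-\frac{N^2}2\langle M,KM\rangle},\qquad M=U\Lambda U^*.\tag{2.1}$$

Let $\mathcal P$ be the probability measures on $\mathbb R$ with finite second moment $m_2$, with the quadratic Wasserstein distance $W$. Eigenvalue distributions satisfy $W(\mu_A,\mu_B)\le\|A-B\|$, with equality for ordered diagonal matrices. Since
$$|s_N(\Lambda)-s_N(\Lambda')|\le\tfrac12(\|\Lambda\|+\|\Lambda'\|)\|\Lambda-\Lambda'\|,$$
every sequence of sizes has a subsequence along which $s_N(\Lambda_N)\to s(\mu)$ whenever $\mu_{\Lambda_N}\to\mu$ in $\mathcal P$. We fix any such limit $s$; it is continuous. Expanding the square in (2.1) gives, for $\delta>0$,
$$s\big(\mu^{1/\sqrt{1+\delta}}\big)\le s(\mu')+\frac{W(\mu,\mu')^2}{2\delta},\tag{2.2}$$
where $\mu^\lambda$ is the dilation of $\mu$ by $\lambda$.

The total massless action of the eigenvalues, with a convenient constant subtracted, is
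$$I(\mu)=s(\mu)-\Sigma(\mu)-c_\gamma,\qquad\Sigma(\mu)=\iint\ln|a-b|\,d\mu\,d\mu,\qquad c_\gamma=\frac34-\frac\gamma2.\tag{2.3}$$
We will see that $I\ge0$. Exact cancellation means $I=0$.

We write $\sigma_t$ for the centered semicircle of variance $t$ and $\boxplus$ for free convolution. Then $\Sigma(\sigma_t)=\frac12\ln t-\frac14$. The functional $\Sigma$ is upper semicontinuous on $\mathcal P$, and $\Sigma(\mu\boxplus\sigma_t)\ge\Sigma(\mu)$ [15]. The density of $\mu\boxplus\sigma_t$ is at most $1/(\pi\sqrt t)$ [16]. Standard concentration, norm and asymptotic freeness results are used as in [17].

### 2.2 Reduction to independent matrix elements

View $CP^d$ as the rank-one projections $x$, with invariant probability measure $dx$. Define
$$k(x,y)=(1-\mathrm{tr}\,xy)^{\alpha/2},\qquad G_z=\frac1{k+z},\qquad f(z)=\int G_z(x,y)\,dy.$$
For fixed $x$, $k$ is distributed as $u^\gamma$ with $u$ uniform on $[0,1]$. Hence
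$$\bar k:=\iint k=\frac1{1+\gamma},\qquad\iint\ln k=-\gamma,\qquad t_c:=f(0)=\frac1{1-\gamma}.$$
Since $1-\mathrm{tr}\,xy$ is a squared Euclidean distance, Schoenberg's theorem shows that, for $z>0$, $G_z$ is positive definite and $\ln(k+z)$ is conditionally negative definite.

**Lemma 1.** *There are asymptotically equidistributed points $x_1,\dots,x_N$ and an orthonormal basis with the following property. If $k_{ij}=k(x_i,x_j)$ and $(K'M)_{ij}=k_{ij}M_{ij}$, then for every continuous $\varphi$,*
$$\|\varphi(K)M-\varphi(K')M\|\le o(1)\|M\|_\infty.$$
*Replacing $K$ by $K'$ does not change $s$.*

*Proof.* The $\hat x_a$ are bounded and their commutators tend to zero. Normalized traces of polynomials in them converge to the corresponding integrals over $CP^d$ [18]. A bounded hermitian tuple whose commutators tend to zero in $\|\cdot\|$ is $o(1)$-close in that norm to a bounded commuting hermitian tuple [19]. The joint eigenvalues of the latter equidistribute, so moving them to the nearest points of $CP^d$ costs $o(1)$.

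A polynomial in $\Delta$ is a finite sum of maps $M\mapsto AMB$, with $A,B$ words in the $\hat x_a$. This proves the estimate for such polynomials, and Weierstrass approximation gives the rest. The two actions therefore agree on compactly supported measures, and by continuity on $\mathcal P$. ∎

A hermitian Gaussian matrix $H$ has *profile* $h$ if $H_{ij}=\sqrt{h_{ij}}\,S_{ij}$, where $S$ is a GUE matrix with $E|S_{ij}|^2=1/N$. For a kernel $h$ we take $h_{ij}=h(x_i,x_j)$. We need two known results.

First, normalize $dM$ by $\int e^{-N^2\|M\|^2/2}dM=1$. As $N\to\infty$ and then $\delta\to0$ [15,20],
$$N^{-2}\ln\mathrm{vol}\{M:W(\mu_M,\mu)<\delta\}\to\Sigma(\mu)+\tfrac34.\tag{2.4}$$
For unbounded support, the upper bound follows from the GUE large deviation principle and the lower bound by restricting $\mu$ to large intervals.

Second, let $h\ge0$ be symmetric, bounded and almost everywhere continuous, and let $H$ have profile $h$. Let $D$ be diagonal, with the empirical law of $(x_i,D_{ii})$ converging to $dx\,\nu_x(da)$. We always assume $\int m_2(\nu_x)dx<\infty$. Then $\mu_{D+H}$ converges weakly in probability to a measure $\mu[\nu,h]$ [21]. Its Cauchy transform is $\int g_x(\zeta)dx$, where
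$$g_x(\zeta)=\int\frac{\nu_x(da)}{\zeta-a-\int h(x,y)g_y(\zeta)dy},\qquad\mathrm{Im}\,g_x<0<\eta:=\mathrm{Im}\,\zeta.\tag{2.5}$$
The convergence is in $\mathcal P$ if the second moments of $D$ converge to that of $\nu$.

Coupling two profiles through the same $S$, and subtracting two copies of (2.5), give respectively
$$W(\mu[\nu,h],\mu[\nu,h'])^2\le\|h-h'\|_{L^1},\qquad\|g-g'\|_{L^2}\le2\eta^{-3}\|h-h'\|_{\rm op}.\tag{2.6}$$
The second bound requires $\eta^2>2\|h\|_{\rm op}$, with kernels acting on $L^2(dx)$. For $\gamma<1$, $G_z\to1/k$ in both norms as $z\to0$. This defines $\mu[\nu,1/k]$, which is determined by (2.5) at large $\eta$.

### 2.3 Comparison with Gaussian fields

For $z>0$, let $\mathbb P_z$ be the Gaussian law with weight $e^{-N^2\langle M,(K+z)M\rangle/2}$. By (2.1) and (2.4), the probability that $\mu_M$ is near $\mu$ has exponential rate $N^2I_z(\mu)$, where
$$I_z(\mu)=I(\mu)+\frac z2m_2(\mu)-\frac12\iint\ln(1+z/k)\ge0.\tag{2.7}$$
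The same holds with $K'$, since $K$ and $K'$ have the same limiting spectrum. Letting $z\to0$ proves $I\ge0$.

By Lemma 1 and (2.5), the typical distribution is $\sigma_t$ with $t=f(z)$. Thus $I_z(\sigma_t)=0$, which recovers the function of [6]:
$$F(t):=2s(\sigma_t)=\ln t+1-zt+\iint\ln(k+z),\qquad F'(t)=\frac1t-z\ge0.\tag{2.8}$$

Upper bounds on $s$ come from the fact that diagonal matrices have no kinetic energy under $K'$.

**Lemma 2.** *Let $D$ be diagonal and let $H$ have a profile bounded above and away from zero. If $\mu_{D+H}\to\mu$ in $\mathcal P$ in probability, then*
$$s(\mu)\le\Sigma(\mu)+\frac34+\limsup_N\frac1{2N^2}\sum_{ij}(k_{ij}h_{ij}-1-\ln h_{ij}).$$

*Proof.* With probability tending to one, the density of $M=D+H$ is $\exp[-\frac12\sum(1+\ln h_{ij})+o(N^2)]$, and $N^2\langle M,K'M\rangle=\sum k_{ij}h_{ij}+o(N^2)$. This bounds from below the integral of $e^{-N^2\langle M,K'M\rangle/2}$ over matrices with distribution near $\mu$. By (2.4), that integral has exponent $N^2(\Sigma+\frac34-s)$. ∎

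### 2.4 The bootstrap at second order

Fix $z>0$ and $t=f(z)$. Let $u_n(a)=U_n(a/2\sqrt t)$ be the Chebyshev polynomials orthonormal for $\sigma_t$. Put
$$Z_n(t)=\mathrm{Tr}_{L^2(dx)}(G_z/t)^n.$$
We have $Z_n>1$, since $G_z/t$ is positive definite, fixes the constants and is not a constant kernel.

**Theorem 1.** *Let $0<t<t_c$, and let $w=\sum_{n\ge3}w_nu_{n-1}$ be a finite sum. Let $\mu_\epsilon$ be the image of $\sigma_t$ under $a\mapsto a+\epsilon w(a)$, and $t_\epsilon$ its variance. Then*
$$s(\mu_\epsilon)=\frac12F(t_\epsilon)-\frac{\epsilon^2}{2t}\sum_nn\Big(1-\frac1{Z_n(t)}\Big)w_n^2+o(\epsilon^2).\tag{2.9}$$

*Proof.* We may take $\epsilon>0$. Write $(\cdot,\cdot)$ and $|\cdot|_2$ for the product and norm of $L^2(\sigma_t)$, and $\partial p=(p(a)-p(b))/(a-b)$. Let $J=m_2/2t-\Sigma+\text{const}$, with $J(\sigma_t)=0$. By (2.7) and (2.8),
$$\hat s:=s-\tfrac12F(t)-\tfrac12F'(t)(m_2-t)=I_z-J.$$
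Under $a\mapsto a+\epsilon p(a)$, the functional $\Sigma$ changes by $\iint\ln(1+\epsilon\partial p)$. Since $\partial u_n=t^{-1/2}\sum_{j<n}u_j\otimes u_{n-1-j}$, the functional $J$ is stationary at $\sigma_t$, with Hessian
$$t^{-1}|p|_2^2+\iint(\partial p)^2d\sigma_td\sigma_t=t^{-1}\sum_{n\ge1}n\,(p,u_{n-1})^2.\tag{2.10}$$
It therefore suffices to prove
$$I_z(\mu_\epsilon)=\tfrac12v\epsilon^2+o(\epsilon^2),\qquad v=\sum_n\frac{nw_n^2}{tZ_n}.\tag{2.11}$$

*An auxiliary theory.* Choose $\phi\in C_c^\infty$ with $\phi'=\sum nw_nu_{n-1}/(tZ_n)$ on the support of $\sigma_t$. Tilt $\mathbb P_z$, defined with the original $K$, by $e^{\epsilon N\mathrm{Tr}\phi(M)}$. For small $\epsilon$, the Hessian of the tilted action is at least $zN^2/2$.

By Schur's lemma every $EM^j$ is scalar, and integration by parts gives $\|EM\|_\infty\le\epsilon\sup|\phi'|/z$. Concentration and a net argument then bound $\|M\|_\infty$, with exponential tails, uniformly in small $\epsilon$. Along a subsequence, $\mu_M$ concentrates at a measure $\tilde\mu_\epsilon$ supported in a fixed interval. By (2.7), $\tilde\mu_\epsilon$ attains the maximum
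$$\Psi(\epsilon)=\max_{\mu\in\mathcal P}\Big[\epsilon\int\phi\,d\mu-I_z(\mu)\Big].\tag{2.12}$$
In particular, it has no atoms.

*The equation of motion.* Put $\mathcal G=(K+z)^{-1}$ and $\Gamma(A)=E[HAH]$, with $H\sim\mathbb P_z$. Integration by parts along $\mathcal GM^n$ gives
$$E\langle M,M^n\rangle-\sum_{j<n}E\langle\Gamma(M^j),M^{n-1-j}\rangle=\epsilon E\langle M^n,\mathcal G\phi'(M)\rangle.$$
Here $\Gamma(1)$ is the scalar $t+o(1)$, and $\mathrm{Tr}\,\Gamma^2=N^{-2}\mathrm{Tr}\,\mathcal G^2\le z^{-2}$. The Poincaré inequality bounds the covariance operator of $M^j$ by $O(N^{-2})$, so $E\|\Gamma(M^j-EM^j)\|^2\to0$. Along a further subsequence we obtain, for all polynomials $p$,
$$\frac1t\int ap\,d\tilde\mu_\epsilon-\iint\partial p\,d\tilde\mu_\epsilon d\tilde\mu_\epsilon=\epsilon\int p\,\psi_\epsilon\,d\tilde\mu_\epsilon,\tag{2.13}$$
where $\psi_\epsilon$ is defined by $t\int p\psi_\epsilon d\tilde\mu_\epsilon=\lim E\langle p(M),\mathcal G\phi'(M)\rangle$. By subordination to the heat semigroup, $z\mathcal G$ is an average of unitary conjugations. Hence $\psi_\epsilon$ exists and is bounded uniformly in $\epsilon$.

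For the Gaussian field and $n\ge1$,
$$\lim_NE\langle u_m(H),\mathcal Gu_n(H)\rangle=\delta_{mn}\,tZ_{n+1}.$$
To see this, use Lemma 1 to pass to $K'$. Since $\int G_zdy=t$, the Chebyshev polynomials remove all planar contractions within each factor. Only the ladder joining the two factors remains, and $\mathcal G$ closes it into a cycle of $n+1$ kernels.

The tilted law has relative entropy $O(\epsilon N^2)$. Talagrand's inequality [22] states that a law of relative entropy $R$ with respect to a Gaussian of precision at least $b$ can be coupled to it with mean square distance at most $2R/b$. Thus $E\|M-H\|^2=O(\epsilon)$, and as $\epsilon\to0$,
$$\int p\,\psi_\epsilon\,d\tilde\mu_\epsilon\to(p,\psi),\qquad\psi=t^{-1}\sum_nnw_nu_{n-1}.\tag{2.14}$$

*The response.* Let $T=a+\epsilon\xi_\epsilon(a)$ be the increasing map carrying $\sigma_t$ to $\tilde\mu_\epsilon$. We show that $\xi_\epsilon\to w$ in $L^2(\sigma_t)$, using a monotone transport argument of the kind in [23].

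Equation (2.13) extends to smooth test functions. Apply it at $\epsilon=0$ to smooth increasing approximations of $T$, and at $\epsilon$ to such approximations of $T^{-1}$. Fatou's lemma gives, with integrals against $\sigma_t\otimes\sigma_t$,
$$\iint\partial T\le(a/t,T),\qquad\iint\frac1{\partial T}\le(T/t-\epsilon\psi_\epsilon(T),a).\tag{2.15}$$
Add these inequalities and subtract the two identities obtained from $p=a$. The result is
$$t^{-1}|\xi_\epsilon|_2^2+\iint\frac{(\partial\xi_\epsilon)^2}{\partial T}\le(\psi_\epsilon(T),\xi_\epsilon).\tag{2.16}$$
So $|\xi_\epsilon|_2$ is bounded, and by Cauchy–Schwarz so is $\iint|\partial\xi_\epsilon|$.

These bounds imply precompactness in $L^1(\sigma_t)$. Indeed, let $A_R$ be the compact operator that averages against $\min(R,|a-b|^{-1})\sigma_t(db)$, and let $n_R(a)$ be the mass of this weight. Then $\int n_R|\xi_\epsilon-A_R\xi_\epsilon|d\sigma_t$ is bounded, while $n_R\to\infty$ locally uniformly inside the support. The $L^2$ bound controls the edges.

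Linearizing (2.13) and using (2.10) and (2.14) identifies every limit point as $w$. The right side of (2.16) therefore tends to $(\psi,w)=t^{-1}|w|_2^2+\iint(\partial w)^2$. Fatou's lemma on the left gives $\limsup|\xi_\epsilon|_2\le|w|_2$, which proves convergence in $L^2$.

*The action.* The function $\Psi$ is convex, with subgradient $\int\phi\,d\tilde\mu_\epsilon=\int\phi\,d\sigma_t+\epsilon v+o(\epsilon)$. Integrating and using (2.12), we find
$$I_z(\tilde\mu_\epsilon)=\tfrac12v\epsilon^2+o(\epsilon^2),\qquad I_z(\mu_\epsilon)\ge\tfrac12v\epsilon^2+o(\epsilon^2).$$
For the opposite inequality we treat $J$ and $\hat s$ separately. By (2.15) and Fatou's lemma,
$$J(\tilde\mu_\epsilon)\ge\frac{\epsilon^2}{2t}|\xi_\epsilon|_2^2+\iint(\partial T-1-\ln\partial T)\ge J(\mu_\epsilon)-o(\epsilon^2).$$

Since $K\le1$, the function $s_N(\Lambda)-\frac12\|\Lambda\|^2$ is concave. Regarding $\hat s$ as a function of the map $T\in L^2(\sigma_t)$, it follows that $\hat s(T)-\frac12|T|_2^2$ is concave. Maximality in (2.12), together with (2.13), gives for either sign of $\delta$
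$$\hat s(T+\delta p(T))-\hat s(T)\ge\delta\epsilon\int(\phi'-\psi_\epsilon)p\,d\tilde\mu_\epsilon+O(\delta^2).$$
Letting $\delta\uparrow0$ and using concavity yields
$$\hat s(T+p(T))\le\hat s(T)+C\epsilon|p(T)|_2+\tfrac12|p(T)|_2^2.$$
Polynomials in $T$ are dense, because $T$ is bounded and injective. Let $p(T)\to\epsilon(w-\xi_\epsilon)$. Then $\hat s(\mu_\epsilon)\le\hat s(\tilde\mu_\epsilon)+o(\epsilon^2)$, which completes the proof of (2.11). ∎

### 2.5 Comparison with the small-eigenvalue expansion

For $n\ge3$ the free cumulants of $\mu_\epsilon$ are $\kappa_n=\epsilon nt^{(n-1)/2}w_n+O(\epsilon^2)$. In terms of central moments, $\kappa_3=t_3$ and $\kappa_4=t_4-2t_2^2$. To quadratic order, (2.9) therefore reads
$$s=\frac12F(t)-\sum_{n\ge3}\Big(1-\frac1{Z_n(t)}\Big)\frac{\kappa_n^2}{2nt^n}.$$

For the Laplacian on the sphere, $G_z=2/(\coth\frac t2-\cos\vartheta)$, where $\vartheta$ is the angle between the two points. Heine's expansion in Legendre functions of the second kind gives
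$$Z_n(t)=\sum_{\ell\ge0}(2\ell+1)\Big[\frac2tQ_\ell\Big(\coth\frac t2\Big)\Big]^n=1+3\Big(\frac t6\Big)^n\big(1+O(t^2)\big).$$
The leading terms are
$$-\frac{\kappa_3^2}{432}-\frac{\kappa_4^2}{3456}-\frac{\kappa_5^2}{25920}-\cdots.$$
The first two agree with [3], in the form given in [9, eq. (3.3)]. Matching to the tenth-order ansatz of [6] fixes its undetermined coefficients as $b_1=-1/3456$ and $b_2=c=0$.

In the opposite limit $t\to\infty$, every term in brackets tends to one. Hence $Z_n\to\infty$, and each fixed mode is fully screened.

## 3 Large eigenvalues and complete screening

From now on we use $K'$ in (2.1) and in $\mathbb P_z$.

### 3.1 The large-eigenvalue limit

Let $\mu\in\mathcal P$ have atoms $a_r$ of masses $p_r$, possibly none. Put
$$q=\sum_rp_r^2,\qquad\Sigma_+(\lambda)=\iint\ln\max(1,\lambda|a-b|)\,d\mu\,d\mu.$$

**Theorem 2.** *For every $\mu\in\mathcal P$,*
$$c_\gamma-\frac{\bar k}2\le s(\mu)-\Sigma(\mu\boxplus\sigma_1)\le\frac14+\frac{\bar k}2.\tag{3.1}$$
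*As $\lambda\to\infty$,*
$$s(\mu^\lambda)=\Sigma_+(\lambda)+(1-q)c_\gamma+\frac12\sum_rp_r^2\ln p_r+o(1).\tag{3.2}$$

*Proof of (3.1).* Apply Jensen's inequality to $s_N(\Lambda+\sqrt\epsilon S)$, using the Gibbs law of $U$ at $\Lambda$, and average over the GUE matrix $S$. This gives $s(\mu\boxplus\sigma_\epsilon)\le s(\mu)+\epsilon\bar k/2$. Since $I\ge0$,
$$s(\mu)\ge\Sigma(\mu\boxplus\sigma_\epsilon)+c_\gamma-\epsilon\bar k/2.\tag{3.3}$$

For the upper bound, let $M$ have the uniform law $\omega$ on the orbit of $\Lambda$. Let $P$ be the density of $M+S$, and let $Y$ be the diagonal matrix of its eigenvalues in random order. Use the trial law $e^{-N^2\|Y-M'\|^2/2}\omega(dM')/P(Y)$ in the Gibbs variational principle. Averaging over $Y$ gives
$$s_N\le\tfrac12E\langle M',K'M'\rangle-\tfrac12E\|Y-M'\|^2-N^{-2}E\ln P(Y).$$
By unitary invariance, $E\|Y-M'\|^2=1$. The off-diagonal entries of $M'$ have a common mean square, so the first term is at most $\bar k/2+o(1)$. The last term is the normalized entropy of $M+S$. This matrix has bounded second moment and its spectrum concentrates at $\mu\boxplus\sigma_1$. By (2.4), the entropy is at most $\Sigma(\mu\boxplus\sigma_1)+\frac34+o(1)$. ∎

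For (3.2), fix a diagonal $D$ whose entries are a typical independent sample of $\mu$. Given probability measures $\rho_r$ in a common compact interval, define $\mu^\lambda_\rho$ by replacing each atom $p_r\delta_{\lambda a_r}$ of $\mu^\lambda$ with $p_r\,\delta_{\lambda a_r}*\rho_r$.

**Lemma 3.** *Let $B$ be bounded and diagonal, with limiting distribution $\rho_r$ on the eigenspace $D=a_r$ and zero elsewhere. Let $H$ have a bounded profile with $h_{ij}\ge\epsilon>0$, and $h_{ij}=\epsilon$ whenever $D_{ii}=D_{jj}$. Let $\pi_\lambda$ be a large-$N$ limit point of $\mu_{\lambda D+B+H}$, and put $\rho_r'=\rho_r\boxplus\sigma_{p_r\epsilon}$. As $\lambda\to\infty$,*
$$W(\pi_\lambda,\mu^\lambda_{\rho'})\to0,\qquad\Sigma(\pi_\lambda)=\Sigma_+(\lambda)+\sum_rp_r^2\Sigma(\rho_r')+o(1).$$
*The same holds if the distributions of $B$ depend on $\lambda$ and converge to the $\rho_r$.*

*Proof.* Deterministic limit points in $\mathcal P$ exist by concentration and the norm bound on $H$. Let $H^\delta$ consist of the entries with $|D_{ii}-D_{jj}|>\delta$. Put $A_{ij}=H_{ij}/(D_{ii}-D_{jj})$ on those entries and zero elsewhere. Then $A$ is antihermitian, $\|A\|_\infty=O_\delta(1)$, and $[A,D]=-H^\delta$.

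Conjugation by $e^{A/\lambda}$ therefore removes $H^\delta$, with error $O_\delta(1/\lambda)$ in $\|\cdot\|$. The entries with $0<|D_{ii}-D_{jj}|\le\delta$ have a limiting norm that vanishes with $\delta$. What remains is block diagonal, with limiting distribution $\mu^\lambda_{\rho'}$. This proves the first claim.

Since $h_{ij}\ge\epsilon$, the measure $\pi_\lambda$ is a free convolution with $\sigma_\epsilon$, so its density is bounded uniformly in $\lambda$. Replacing $\ln|u|$ by $\ln\max(|u|,\delta)$ thus changes $\Sigma(\pi_\lambda)$ by $O(\delta)$. The new kernel is Lipschitz, so we may replace $\pi_\lambda$ by $\mu^\lambda_{\rho'}$. By dominated convergence, pairs with $a\ne b$ contribute $\Sigma_+(\lambda)+o(1)$. Pairs within an atom give the stated sum as $\delta\to0$. ∎

*Upper bound in (3.2).* Take $B=0$, $z<1$ and $\epsilon<\frac12$. Use the profile $\epsilon$ when $D_{ii}=D_{jj}$ and $G_z$ otherwise. Lemma 2 gives
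$$s(\pi_\lambda)\le\Sigma(\pi_\lambda)+\frac34+\frac{1-q}2\iint(kG_z-1-\ln G_z)+\frac q2(\epsilon\bar k-1-\ln\epsilon).$$
Insert Lemma 3, with $\Sigma(\rho_r')=\frac12\ln(p_r\epsilon)-\frac14$. The terms in $\ln\epsilon$ cancel, and the double integral tends to $-\gamma$ as $z\to0$. This leaves the right side of (3.2), up to errors that vanish with $z$ and $\epsilon$.

Finally, $W(\pi_\lambda,\mu^\lambda)^2\le\epsilon+o(1)$. Apply (2.2) with $\delta=\sqrt\epsilon$; the rescaling of $\lambda$ changes $\Sigma_+$ by at most $\delta$. Let $\lambda\to\infty$ and then $z,\epsilon\to0$. ∎

*Lower bound in (3.2).* Retain the first $m$ atoms and put $q_m=\sum_{r\le m}p_r^2$. Let $\mathcal N$ be the hermitian matrices that are block diagonal on these $m$ eigenspaces of $D$ and zero elsewhere. Normalize $dB$ on $\mathcal N$ in the same way as $dM$, and consider
$$\mathcal J=\int_{\|B\|_\infty\le3/\sqrt z}dB\,e^{-N^2[s_N(\lambda D+B)+z\|B\|^2/2]}.$$

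First integrate over $B$ at fixed $U$. Dropping the term linear in $B$ lowers the integral, by the symmetry $B\to-B$. The remaining Gaussian has precision $N^2(K_U+z)$, where $K_U$ is the compression of $K'$ to $U\mathcal NU^*$. By Anderson's inequality and comparison with GUE, the norm constraint has probability at least $\frac12$. The inner integral is thus at least $\frac12\det(K_U+z)^{-1/2}$.

Put $Y=UDU^*$. With Gibbs probability at least $\frac12$,
$$\lambda^2\langle Y,K'Y\rangle\le2s_N(\lambda D)+1=O(\ln\lambda).$$
Since $\alpha\le2$, the commutators of $Y$ with the diagonal coordinate matrices then tend to zero in $\|\cdot\|$, as $N\to\infty$ and then $\lambda\to\infty$. The same holds for the spectral projections $\Pi_r$ of $Y$ at $a_r$, because they are approximated in $\|\cdot\|$ by Lipschitz functions of $Y$.

The projection $A\mapsto\sum_{r\le m}\Pi_rA\Pi_r$ therefore asymptotically commutes with $K'$ in the normalized Hilbert–Schmidt norm. Polynomial approximation gives
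$$\frac{\ln\det(K_U+z)}{N^2}=\frac1{N^2}\sum_{r\le m}\sum_{ij}(\Pi_r)_{ii}(\Pi_r)_{jj}\ln(k_{ij}+z)+o(1)\le q_m\iint\ln(k+z)+o(1).$$
The inequality holds because an invariant, conditionally negative definite kernel has maximal energy on the uniform measure. Hence
$$\liminf_NN^{-2}\ln\mathcal J\ge-s(\mu^\lambda)-\frac{q_m}2\iint\ln(k+z)-o(1).$$

On the other hand, applying (2.4) to each block and using compactness,
$$\limsup_NN^{-2}\ln\mathcal J\le\max_\rho\Big[\sum_{r\le m}p_r^2\big(\Sigma(\rho_r)+\tfrac34-\tfrac12\ln p_r\big)-s(\mu_\rho^\lambda)\Big].$$
Here the $\rho_r$ are supported in $[-3/\sqrt z,3/\sqrt z]$, and $\rho_r=\delta_0$ for $r>m$. Along any sequence $\lambda\to\infty$, extract convergent maximizers. Bound $s(\mu^\lambda_\rho)$ using (3.3) and Lemma 3 with constant profile $\epsilon$. Upper semicontinuity and $\Sigma(\rho_r)\le\Sigma(\rho_r')$ then give
$$\liminf_\lambda[s(\mu^\lambda)-\Sigma_+(\lambda)]\ge c_\gamma-\frac\epsilon2-q_m\Big(\frac34+\frac12\iint\ln(k+z)\Big)+\frac12\sum_{r\le m}p_r^2\ln p_r+\sum_{r>m}p_r^2\Sigma(\sigma_{p_r\epsilon}).$$
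Let $m$ exhaust the atoms, and then let $z,\epsilon\to0$. ∎

For the Laplacian on the sphere, (3.1) says that $\Sigma(\mu\boxplus\sigma_1)+\frac14$ approximates $s$ within $\frac14$, for all shapes and scales. No function of the variance alone has a bounded error. Indeed, (3.2) gives
$$s\big(\tfrac12\delta_{-\sqrt t}+\tfrac12\delta_{\sqrt t}\big)=\tfrac14\ln(2t)+\tfrac18+o(1),\qquad s(\sigma_t)=\tfrac12\ln t+o(1).$$
For every $\gamma$, if $\Sigma(\mu)$ is finite, (3.2) says simply that $I(\mu^\lambda)\to0$.

### 3.2 Condensation and exact cancellation

**Theorem 3.** *Let $\mu\in\mathcal P$. If $\gamma<1$, then*
$$s(\mu)=\iint\ln|a-b|\,d\mu\,d\mu+\frac34-\frac\gamma2\tag{3.4}$$
*if and only if $\mu=\mu[\nu,1/k]$ for some family $\nu$. In particular, (3.4) holds for $\mu=\rho\boxplus\sigma_t$ with any $\rho\in\mathcal P$ and $t\ge t_c$. If $\gamma=1$, then $I(\mu)>0$ for every $\mu$.*

Necessity rests on the fact that a small action forces the field to be nearly Gaussian away from the diagonal. To state this, let $\mathrm{dist}_\lambda(\mu,\mu')$ be the supremum of $|\int\varphi\,d(\mu-\mu')|$ over functions with Lipschitz constant at most $1/\lambda$ and total variation at most $1$. It metrizes weak convergence and is at most $W/\lambda$. A perturbation of rank $R$ moves an eigenvalue distribution by at most $R/N$ in this distance.

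**Lemma 4.** *Let $A_1,\dots,A_n\subset CP^d$ be disjoint closed sets with null boundaries and total measure $1-\beta$. Suppose $k\ge k_0>0$ between distinct sets. Let $h_0=1/k$ between distinct sets and $h_0=0$ elsewhere. Let $h$ be obtained by averaging $h_0$ over each $A_r\times A_{r'}$. For every $\mu\in\mathcal P$ and $\lambda>0$ there is a family $\nu$, of second moment at most $m_2(\mu)$, with*
$$\mathrm{dist}_\lambda(\mu,\mu[\nu,h])\le\lambda^{-1}\Big(\sqrt{2I(\mu)/k_0}+\|h-h_0\|_{L^1}^{1/2}\Big)+2\beta.$$

*Proof.* Assume $I(\mu)<\infty$, and condition $\mathbb P_z$ on $W(\mu_M,\mu)<\delta$. The resulting law has relative entropy at most $N^2(I_z(\mu)+o(1))$. Write $M=M'+M''$, where $M''$ contains the entries between distinct sets.

Under $\mathbb P_z$ the two parts are independent, and $M''$ has precision at least $N^2k_0$. Apply the entropy chain rule and then Talagrand's inequality conditionally on $M'$. This produces a Gaussian $H$, independent of $M'$ and with profile $G_z$ on those entries, such that
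$$E\|M''-H\|^2\le2I_z(\mu)/k_0+o(1).$$
Rescale the entries of $H$ to have profile $h$. The mean square error is at most the $L^1$ distance between the profiles, up to $o(1)$.

Next set to zero the rows and columns of $M'$ outside $\bigcup A_r$. This is a perturbation of rank at most $(2\beta+o(1))N$, and it leaves a block diagonal matrix. The law of $H$ is now invariant under block unitaries, so we may diagonalize this matrix to some $D$ with $\|D\|\le\|M\|$.

Choose a realization of $D$ for which the conditional mean of $\mathrm{dist}_\lambda(\mu,\mu_{D+H})$ is at most its overall mean. Let $N\to\infty$, with $z,\delta\to0$ slowly, along a subsequence on which the empirical law of $(x_i,D_{ii})$ converges. Now apply (2.5). ∎

*Proof of Theorem 3.* Lemma 2 with profile $G_z$ gives, for every $\nu$,
$$I(\mu[\nu,G_z])\le\frac12\iint\Big[\ln\Big(1+\frac zk\Big)-\frac z{k+z}\Big].\tag{3.5}$$
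For $\gamma<1$, let $z\to0$. By (2.6) and lower semicontinuity of $I$, we obtain $I(\mu[\nu,1/k])=0$. For a constant family $\nu_x=\rho$, (2.5) is the equation for $\rho\boxplus\sigma_{t_c}$. Any further semicircular variance can be absorbed into $\rho$.

Conversely, suppose $I(\mu)=0$. Apply Lemma 4 with $\lambda=1$, letting $\beta$ and the diameters of the sets tend to zero. Both $h_0$ and $h$ tend to $1/k$ in $L^1$. We obtain families $\nu^{(j)}$ of bounded second moment with $\mu[\nu^{(j)},1/k]\to\mu$ weakly.

Extract a weak limit $\nu$ on $CP^d\times\mathbb R$. For fixed $\zeta$ with large imaginary part, also extract a weak $L^2$ limit $g$ of the solutions of (2.5). The operator $1/k$ is compact, being the norm limit of the $G_z$. The terms $\int k^{-1}g^{(j)}dy$ in the denominators therefore converge strongly, and (2.5) passes to the limit. Uniqueness gives $\mu=\mu[\nu,1/k]$.

For $\gamma=1$, (2.7) gives $2I(\mu)\ge z\ln(1+1/z)-zm_2(\mu)$, which is positive for small $z$. ∎

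For $\gamma<1$ it follows that $F(t)=\ln t+1-\gamma$ for all $t\ge t_c$. Since $F'(t)<1/t$ below $t_c$, the function is not analytic there. The analytic continuation suggested in [6] therefore does not give the action beyond $t_c$. The flat directions include two-cut distributions, such as $\frac12(\delta_a+\delta_{-a})\boxplus\sigma_{t_c}$ for large $a$.

### 3.3 The nonperturbative remainder

We now take $\gamma=1$. On semicircles, $I(\sigma_t)=-\frac12\ln(1-e^{-t})$. It remains to find what replaces the exponent $t$ for other shapes.

A *cascade* of duration $T$ and depth $m$ is built from arbitrary probability measures in $m$ rounds. Each round forms finite convex combinations of measures from the previous round and freely convolves them with $\sigma_{T/m}$. Let $\mathcal C_T$ be the weak closure of the cascades of duration $T$, of all depths. Put
$$\theta(\mu)=\sup\{T\ge0:\mu\in\mathcal C_T\}.$$

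This quantity is at most the variance. To see this, write $y=-\mathrm{Im}\,g$ for a Cauchy transform $g$. The condition $|g|^2\le y/(\eta+Ty)$ is convex and weakly closed, and holds for all measures at $T=0$. Free convolution with $\sigma_t$ replaces $T$ by $T+t$, because the new transform satisfies $\tilde g(\zeta)=g(\zeta-t\tilde g(\zeta))$. So the condition holds on $\mathcal C_T$, and expanding at $\zeta=i\infty$ gives $T\le\mathrm{Var}\,\mu$. In particular, $\theta(\sigma_t)=t$.

**Theorem 4.** *Let $\gamma=1$ and $\mu\in\mathcal P$. Put*
$$I_{\lambda,\delta}=\inf\{I(\rho^\lambda):\rho\in\mathcal P,\ \mathrm{dist}_1(\rho,\mu)<\delta\}.$$
*Then*
$$\lim_{\delta\to0}\liminf_{\lambda\to\infty}\frac{\ln I_{\lambda,\delta}}{\lambda^2}=\lim_{\delta\to0}\limsup_{\lambda\to\infty}\frac{\ln I_{\lambda,\delta}}{\lambda^2}=-\theta(\mu).$$

*Proof.* Fix $T>0$ and $m$, and put $b=\lambda^2T$ and $z=e^{-b}$. Project dyadic subdivisions of the faces of a cube onto the sphere. This gives nested partitions $\mathcal Q_0,\dots,\mathcal Q_m$, where $\mathcal Q_0$ is trivial and the cells of $\mathcal Q_r$ have diameter comparable to $e^{-rb/2m}$. Let $E_r$ be the operator that averages over these cells, and put $h_m=m^{-1}\sum_{r<m}E_r$. We claim that
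$$\limsup_{\lambda\to\infty}\|G_z/\lambda^2-Th_m\|_{\rm op}\le T/m.\tag{3.6}$$

The kernel $A_u=ue^{-uk}/(1-e^{-u})$ is Markov and satisfies $0\le A_u\le1$ as an operator. Its range is of order $u^{-1/2}$. From $G_z=\int_0^\infty e^{-u(k+z)}du$ we obtain
$$G_z=\int_0^bA_{e^v}\,dv+O(1)$$
in operator norm. Fix $v/b\in(r/m,(r+1)/m)$. A step of $A_{e^v}$ from a uniform point of a cell of $\mathcal Q_r$ leaves that cell with probability $o(1)$, uniformly over cells. Hence $\|(1-A_{e^v})E_r\|_{\rm op}\to0$. The cells of $\mathcal Q_{r+1}$ are much smaller than the range, so the Schur test gives $\|A_{e^v}(1-E_{r+1})\|_{\rm op}\to0$. Therefore
$$E_r-o(1)\le A_{e^v}\le E_{r+1}+o(1).$$
Integrating over $v/b$ proves (3.6).

A matrix with profile $Th_m$ is a sum of independent GUE blocks, one of variance $T/m$ on each cell of $\mathcal Q_0,\dots,\mathcal Q_{m-1}$. Thus $\mu[\nu,Th_m]$ is a cascade whose weights are the relative areas of subcells. These areas tend to zero as $\lambda\to\infty$, so every cascade of depth $m$ can be approximated in this way. A cascade of depth $m$ also has every multiple of $m$ as a depth.

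Combining this with (3.6) and (2.6), and letting $m\to\infty$, we obtain the following description. Every weak limit point of measures $\mu[\nu,G_z/\lambda^2]$ as $\lambda\to\infty$, with $\nu$ allowed to vary, lies in $\mathcal C_T$. Conversely, every neighborhood of a point of $\mathcal C_T$ contains such a measure for all large $\lambda$.

The dilation of $\mu[\nu,G_z/\lambda^2]$ by $\lambda$ is $\mu[\nu^\lambda,G_z]$. By (3.5), its action $I$ is at most $\frac12\ln(1+z)\le e^{-\lambda^2T}$. This bounds the upper limit by $-\theta(\mu)$ when $\theta(\mu)>0$. When $\theta(\mu)=0$, apply the same argument to the nearby measures $\mu\boxplus\sigma_\epsilon$.

For the lower limit, suppose $\mu_j\to\mu$ weakly, $\lambda_j\to\infty$, and $I(\mu_j^{\lambda_j})\le e^{-\lambda_j^2T}$. Shrink the cells of $\mathcal Q_m$ by a fixed factor, losing total area at most $\beta$. Lemma 4 then applies with $k_0=c(\beta)z$ for some $c(\beta)>0$. Since $|\nabla k^{-1}|\le C|x-y|^{-3}$,
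$$\|h-h_0\|_{L^1}=O_\beta(1),\qquad\|h_0-G_z\|_{L^1}\le2\beta b+O_\beta(1).$$
Lemma 4 and (2.6) give families $\nu^{(j)}$ with
$$\mathrm{dist}_1\big(\mu_j,\mu[\nu^{(j)},G_z/\lambda_j^2]\big)\le O_\beta(1/\lambda_j)+\sqrt{2\beta T}+2\beta.$$
Letting $j\to\infty$ and then $\beta\to0$ shows that $\mu\in\mathcal C_T$. No such sequence can therefore exist for $T>\theta(\mu)$, which proves the lower bound. ∎

For the Laplacian on the sphere, the variance thus plays two different roles in $F(t)=\ln t-\ln(1-e^{-t})$. For general shapes at large scale, the logarithm is governed by the Coulomb energy and the exponential by $\theta$. Both Theorem 1 and the asymptotics (3.2) are consistent with the inequality $s(\mu)\le\frac12F(\mathrm{Var}\,\mu)$. We have not proved this inequality at all scales. It would make the second-moment approximation a variational bound.
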